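\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\newcommand{\vsp}{\vspace*{5mm}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\noindent{\em #1.}\ }
\newcommand{\qed}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Transition between the Two Spin-Glass Phases with Cold Slow
Couplings is Continuous for Ising Spins, but Not Always for XY Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study infinite-range Ising and XY spin-glasses whose couplings evolve
slowly around quenched Gaussian biases of mean zero and variance
$\tilde B/N$. The couplings are colder than the spins, so that the replica
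number is a real number $n>1$. Replica theory predicts a continuous
transition from a phase in which only the spins freeze to one in which the
couplings freeze too. We prove three results, without any Ansatz. The
couplings cannot freeze when their temperature exceeds $\sqrt{\tilde B}$,
and this bound is optimal for both types of spin. For Ising spins we locate
the transition exactly and show that it is continuous. For XY spins it need
not be. If $1.97\le n<2$, then at almost every spin temperature in a certain
interval, moving variance from the coupling noise to the biases first freezes
the couplings, then {\em unfreezes} them with a jump of the order parameter,
and then freezes them again.
\end{abstract}

In a spin system with slowly adapting couplings the replica number $n$ is the
spin temperature divided by the coupling temperature \cite{CPS}. If the
couplings are also pulled towards quenched random biases, two glassy phases
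appear \cite{PS}. In SG1 the spins freeze, but their directions wander with
the couplings; in SG2 the biases pin these directions. Jongen, Boll\'e and
Coolen \cite{JBC} (see also \cite{JABCP}) treated XY spins with a
replica-symmetric, isotropic Ansatz. They found an SG1--SG2 transition which
is everywhere of second order, and which lies on the de~Almeida--Thouless line
\cite{AT} of the coupling replicas. They concluded that the picture depends
little on the type of spin.

The closest rigorous results concern Ising spins in other regimes. Talagrand
\cite{T07} computed the real moments of the partition function, which is the
model without biases. For $n<1$ the model with biases is a multiscale
spin-glass, with a Parisi formula \cite{CM} and known conditions for partial
annealing \cite{CCMT}. That theory needs the slower variables to be the hotter
ones. In this letter we take $n>1$ and ask how far the picture of \cite{JBC}
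is correct. We prove its description of the SG1--SG2 transition for Ising
spins. For XY spins we show that the transition can lie far from the predicted
line, and that it can be re-entrant and of first order.
\vsp

We consider $N$ unit vectors $S_i\in\mathbb{R}^d$, with $d=1$ (Ising) or $d=2$
(XY). They are in equilibrium at temperature $T=1/\beta$ for the Hamiltonian
$-\sum_{i<j}J_{ij}S_i\cdot S_j$, with Gibbs average $\bra\cdot\ket$ and
partition function $Z$. The couplings obey
\[
\frac{d}{dt}J_{ij}=\frac{\bra S_i\cdot S_j\ket}{N}-\mu(J_{ij}-B_{ij})
+\frac{\eta_{ij}(t)}{\sqrt N},
\]
where $\eta_{ij}$ is white noise of temperature $\tilde T$, and the $B_{ij}$
are independent centred Gaussians of variance $\tilde B/N$. The stationary law
of the couplings is the Gaussian law with means $B_{ij}$ and variances
$\tilde J/N$, reweighted by $Z^n$; here $\tilde J=\tilde T/\mu$ and
$n=T/\tilde T$ \cite{JBC}. Throughout, $n>1$ is fixed and
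\[
a=\beta^2\tilde J,\qquad b=\beta^2\tilde B,\qquad c=a+b .
\]
Raising $b$ at fixed $c$ moves variance from the noise to the biases. Let
$g^0,g^1$ be independent $N\times N$ arrays of standard Gaussians, with
expectations $\E_0,\E_1$, and let $dS$ be the uniform probability measure. Up
to a factor independent of the spins,
\[
Z=\int dS\,e^{\sqrt b\,H_0(S)+\sqrt a\,H_1(S)},\qquad
H_l(S)=\frac1{\sqrt{2N}}\sum_{i,j}g^l_{ij}\,S_i\cdot S_j .
\]
We put $L=\E_1Z^n$ and $p_N(c,b)=(nN)^{-1}\E\log L$. The covariance of $H_l$
is $\frac N2|R|^2$, where $R(S,S')=N^{-1}\sum_iS_iS_i'^{\,\sf T}$ is the
$d\times d$ overlap. For matrices we write $A\cdot B=\tr A^{\sf T}B$ and
$|A|^2=A\cdot A$. The letter $C$ denotes constants independent of $N$.

Given $g^0$, the {\em Roman} replicas are independent samples of $g^1$ with
weight $Z^n/L$, and a bar denotes the average over them. Each carries
independent Gibbs samples, its {\em Greek} replicas. We write $\nu$ for the
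average over all this randomness and $g^0$. Let $S^1,S^2,\dots$ belong to one
Roman replica and $S^{1'},S^{2'},\dots$ to another. The order parameters are
\[
Q_0=\nu|R_{11'}|^2,\qquad Q_1=\nu|R_{12}|^2,\qquad Q_2=\nu|R_{11}|^2 .
\]
They need no symmetry-breaking field. In the Ansatz of \cite{JBC} they equal
$q_0^2/d$, $q_1^2/d$ and $1/d$. A point $(c,b)$ with $0<b<c$ is
{\em paramagnetic} if $Q_1\to0$ as $N\to\infty$. It is {\em SG1} if $Q_0\to0$
and $\liminf Q_1>0$, and {\em SG2} if $\liminf Q_0>0$. Gaussian integration by
parts gives
\begin{equation}\label{der}
4\,\partial_cp_N=Q_2+(n-1)Q_1,\qquad 4\,\partial_bp_N=-nQ_0 .
\end{equation}
We show below that $p=\lim p_N$ exists. Since $p_N$ is convex in
$(\sqrt a,\sqrt b)$, it is {\em semiconvex}: locally in $\{0<b<c\}$ it becomes
convex upon adding $C(b^2+c^2)$. Hence each derivative in (\ref{der})
converges to that of $p$ wherever the latter exists. We call a point
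{\em regular} if $p$ is differentiable there. Almost every point is regular.

We also need the replica-symmetric functional, without the assumption of
isotropy. For a pair $\tau=(D,q)$ of symmetric $d\times d$ matrices with
$q\ge0$, let $z$ be a centred Gaussian vector with covariance $cq$, put
$\|\tau\|^2=|D|^2+(n-1)|q|^2$, and define
\[
w(x)=\Big[\int dS\,e^{x\cdot S+\frac c2S\cdot(D-q)S}\Big]^n,\qquad
\phi(\tau)=\frac1n\log\E w(z)-\frac c4\|\tau\|^2 .
\]
The integral is over a single spin, and $\bra\cdot\ket_x$ is the average it
defines. Let $\hat D$ and $\hat q$ be the means of $\bra SS^{\sf T}\ket_z$ and
$\bra S\ket_z\bra S\ket_z^{\sf T}$ with weight $w(z)/\E w(z)$. Then
\begin{equation}\label{grad}
\nabla_q\phi=\frac c2(n-1)(\hat q-q),\qquad
\chi:=\frac{\E\nabla^2w(z)}{n\,\E w(z)}=\hat D+(n-1)\hat q .
\end{equation}
We call $\tau$ a {\em type} if $0\le q\le D$ and $\tr D=1$. For Ising spins a
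type is a number $q\in[0,1]$, and
$\phi(q)=\frac1n\log\E\cosh^nz+\frac c4[(1-q)^2-nq^2]$.
\vsp

Our first result is a lower bound on the bias needed to freeze the couplings.
Note that $bn^2=\tilde B/\tilde T^2$.

\begin{theorem}\label{t1}
Let $d\in\{1,2\}$ and $n>1$. If $bn^2<1$, then $Q_0\le1/[N(1-bn^2)]$. For
every $b'>n^{-2}$ there are SG2 points with $b<b'$.
\end{theorem}
In the equations of \cite{JBC}, $q_0$ bifurcates from zero at
$b[1+(n-1)q_1]^2=4$, which requires $bn^2\ge4$. So XY couplings freeze up to
twice the highest temperature allowed by that line. For Ising spins, in
contrast, the replica-symmetric line is exact.

\begin{theorem}\label{t2}
Let $d=1$ and $n>1$. There is $c_*\in(0,1]$, equal to $1$ if $n\le2$, such
that all points with $c<c_*$ are paramagnetic. For $c>c_*$ the function $\phi$
has a unique maximizer $q>0$, the number $b_c=[1+(n-1)q]^{-2}$ is less than
$c$, and the following hold.
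\begin{itemize}
\item[(i)] If $b\le b_c$, the point is regular and SG1, with $p=\phi(q)$ and
$Q_1\to q^2$.
\item[(ii)] If $b>b_c$, then $p<\phi(q)$. If such a point is regular it is not
SG1, and if also $c>1$ it is SG2.
\item[(iii)] The transition is continuous: $\limsup_N(Q_0+|Q_1-q^2|)$ tends to
zero as the parameters approach $(c,b_c)$ from any direction.
\end{itemize}
\end{theorem}
The next result shows that no such theorem holds for XY spins. Here $c=4$ is
the line $\tilde B+\tilde J=4T^2$ of \cite{JBC}.

\begin{theorem}\label{t3}
Let $d=2$ and $1.97\le n<2$. There are $b_1<4<c_1$ and an increasing function
$b_*:(4,c_1)\to(n^{-2},b_1)$ with the following properties.
\begin{itemize}
\item[(i)] For every $c\in(4,c_1)$, all points with $b<n^{-2}$ or
$b_*(c)<b<b_1$ are SG1, and there are SG2 points with $b>b_1$.
\item[(ii)] For almost every $c\in(4,c_1)$ there is $\delta>0$ such that
$\liminf_NQ_0\ge\delta$ whenever $b_*(c)-\delta<b<b_*(c)$.
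\end{itemize}
\end{theorem}
\vsp

The proofs use Gaussian interpolation on two levels \cite{G}. Let $X_0,X_1$ be
independent centred Gaussian fields on a set $\Omega$ of spin configurations,
and put
\[
F=\frac1{\rho s}\log\E_0\Big[\E_1\Big(\int_\Omega e^{X_0+X_1}\Big)^s\Big]^\rho,
\]
with the usual limit at $\rho=0$. Let $F'$ belong to a second pair
$X_0',X_1'$. Let $\Delta_0$ be the covariance of $X_0$ minus that of $X_0'$,
and $\Delta$ the same difference for the sums of the two fields. Linear
interpolation of the covariances and integration by parts give
\begin{equation}\label{int}
2(F-F')={\rm Av}\big[\Delta(\omega,\omega)-(1-s)\Delta(\omega,\omega')
-s(1-\rho)\Delta_0(\omega,\omega'')\big],
\end{equation}
where Av is a probability average on $\Omega^3$. The signs are right for upper
bounds when $s,\rho\le1$. We therefore fix an integer $k>n$ and write
$Z^n=(Z^k)^s$ with $s=n/k$. The $k$ copies form one vector spin, whose
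self-overlap we constrain as in \cite{Pv}.

We use two standard estimates \cite{Le}. First, $\log L$ is
$n\sqrt{bN/2}$-Lipschitz in $g^0$, so it has Gaussian concentration on the
scale $\sqrt N$. Second, $\sup|H_l|\le\sqrt{N/2}\,\|g^l\|_{\rm op}$, and
$Z^n/L\le\exp(n\sqrt a\sup|H_1|)$ by Jensen's inequality. So under $\nu$ the
variables $\sup|H_l|/N$ have bounded moments, and are at most $C$ with
probability tending to one, uniformly for bounded $c$.

\begin{lemma}\label{basic}
(a) The limit $p=\lim p_N$ exists.

\noindent(b) If events ${\cal E}$ depending on $(g^0,g^1)$ have
$\limsup\nu({\cal E})>0$, then for every $r>0$
\[
rnp\le\limsup N^{-1}\log\E_0(\E_11_{\cal E}Z^n)^r .
\]
(c) If $b<c$ and $\partial_cp$ exists, then
$|R_{11}|^2+(n-1)|R_{12}|^2\to4\partial_cp$ in $\nu$-probability.
\end{lemma}
\pf{Proof} (a) We follow \cite{GT}. Cut the range of
$(R_{\alpha\beta})_{\alpha,\beta\le k}$ into finitely many cells $U$ of
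diameter at most $\eps$, and define $p_M^U$ by restricting $Z^k$ to $U$.
Subadditivity of $x^s$ and concentration give $p_M\le\max_Up_M^U+o(1)$. For
$N=jM$, restrict each of $j$ blocks of $M$ sites to $U$. Replacing the
Hamiltonians by sums of independent block Hamiltonians raises the covariances,
by convexity of $|R|^2$, and by at most $CN\eps^2$ on the diagonal. So
(\ref{int}) gives $p_{jM}\ge p_M^U-C\eps^2$. Adding one spin changes $Np_N$ by
$O(1)$. Hence $\liminf p_N\ge\limsup p_M-C\eps^2$.

(b) Along a subsequence, $\E_11_{\cal E}Z^n\ge L/C$ with probability at least
$1/C$. Now use the concentration of $\log L$.

(c) Vary $x=\sqrt a$ at fixed $b$. By Jensen's inequality,
$\overline{\bra e^{tH_1}\ket}\le[L(x+t)/L(x)]^{1/n}$. Markov's inequality and
concentration, for small $t$ of either sign, give $H_1/N\to2x\,\partial_cp$ in
probability, and hence in mean. Put $A_{\alpha\beta}=|R_{\alpha\beta}|^2$ and
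$Y=A_{11}+(n-1)A_{12}-4\partial_cp$. Integrating $\nu(YH_1(S^1))$ by parts, as
in \cite{GG}, we get
\[
\nu\big(Y\,[A_{11}+A_{12}+(n-2)A_{13}-4\partial_cp]\big)\to0 .
\]
Let $\tilde Y$ and $\tilde A$ be the averages of $Y$ and $A_{12}$ over $S^2$.
The left side equals $\nu(\tilde Y^2)+(n-1)\nu((A_{12}-\tilde A)^2)$. Since
$n>1$, both terms vanish in the limit, and so does
$Y=\tilde Y+(n-1)(A_{12}-\tilde A)$. \qed

Next we sort the couplings by the approximate pure states they produce, using
a regularity lemma of the kind found in \cite{BC}.

\begin{lemma}\label{state}
For $\eps>0$ there are $\eta>0$ and a finite set of types, independent of $N$,
with the following property. Every probability measure on configurations has a
set $A$ of mass at least $\eta$, conditionally on which $S\in\mathbb{R}^{dN}$
has covariance at most $\eps^2N$ and a mean $m$ with $|R(m,m)-q|\le\eps$, and
$|R(S,S)-D|\le\eps$. Here $(D,q)$ is one of the listed types.
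\end{lemma}
\pf{Proof} Start with a set of mass at least $1/C$ on which $R(S,S)$ varies by
at most $\eps/2$. Suppose that $X=v\cdot(S-m)/\sqrt N$ has conditional
variance above $\eps^2$ for some unit vector $v$. Since $|X|\le2$, the mean of
$|X|$ is at least $\eps^2/2$. So the parts $\{X>0\}$ and $\{X\le0\}$ have
relative mass at least $\eps^2/8$, and passing to one of them raises $|m|^2/N$
by at least $\eps^4/4$. This can happen at most $4/\eps^4$ times. On the final
set, the mean of $R(S,S)$ and $R(m,m)$ form a type, which we round to an
$\eps/2$-net. \qed

We call $A$ a {\em state of type} $\tau$. Independent samples from two states
with means $m,m'$ have overlap $R(m,m')$, up to an error of mean square at
most $C\eps^2$. Let ${\cal E}_\tau$ be the event that the Gibbs measure has a
state of type $\tau$, and put $L_\tau=\E_11_{{\cal E}_\tau}Z^n$. Then
$L\le\sum_\tau L_\tau$. For $\lambda\in[0,1]$ split $z=y+z'$ into independent
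Gaussian vectors with covariances $\lambda bq$ and $(c-\lambda b)q$, and define
\[
W(y)=\frac{\E_{z'}w(y+z')}{\E w(z)},\qquad
\Lambda_r(\tau,\lambda)=\log\E W(y)^r-\frac14r(r-1)n^2b\lambda^2|q|^2 .
\]

\begin{lemma}\label{mom}
Up to an error $C\sqrt\eps$, with $C$ independent of $\eps$ and $\tau$,
\[
\limsup\frac1N\log\E L_\tau^r\le rn\phi(\tau)+
\begin{cases}
\min_\lambda\Lambda_r(\tau,\lambda)&\text{if }0<r\le1,\\
\max_\lambda\Lambda_r(\tau,\lambda)&\text{if }1<r\le2\text{ and }d=1 .
\end{cases}
\]
\end{lemma}
\pf{Proof} Take $\ell=1$ Roman replica in the first case and $\ell=2$ in the
second, each with $k$ Greek replicas. Put $\rho=r/\ell$ and $u=\lambda q$. Let
$\Omega_u$ be the set on which, to within $\sqrt\eps$, all self-overlaps equal
$D$, the other overlaps within a Roman replica equal $q$, and those between
Roman replicas equal $u$. Let $Y_u$ be the partition function of the $\ell k$
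copies restricted to $\Omega_u$.

If each Roman replica has a state of type $\tau$, sample from these states.
For small $\eps$ this shows that the unrestricted partition function is at
most $2\eta^{-\ell k}Y_u$. When $\ell=1$ this holds for any $\lambda$. When
$\ell=2$ it holds for some $\lambda$ in a fixed finite net: reversing one
state if necessary, the overlap of the two means lies in $[0,q+\eps]$. Since
$s,\rho\le1$, it suffices to bound $\E_0(\E_1Y_u^s)^\rho$.

Apply (\ref{int}) on $\Omega_u$. For $X_0'$ let independent copies $y_i$ of
$y$ act as fields on all $\ell k$ copies of $S_i$. For $X_1'$ use copies of
$z'$, independent for each site and each Roman replica. Completing squares,
and writing $M=\frac N2\ell k^2[c|q|^2+b(\ell-1)|u|^2]$, we find
\[
\Delta_0\ge-\tfrac N2b\ell^2k^2|u|^2,\qquad\Delta\ge-M,\qquad
\Delta(\omega,\omega)\le-M+\tfrac N2c\ell k|D-q|^2+CN\sqrt\eps .
\]
Therefore
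\[
\frac{\rho s}N(F-F')\le\frac{rn}4\big[c|D-q|^2-nc|q|^2-(r-1)nb|u|^2\big]
+C\sqrt\eps .
\]
In $F'$ insert $\frac c2\sum_iS_i\cdot(D-q)S_i$ into the exponent for each
copy. On $\Omega_u$ this equals $\frac c2N(D-q)\cdot D+O(N\sqrt\eps)$. After
the constraint is dropped the sites decouple, and
\[
\frac{\rho s}NF'\le r\log\E w(z)+\log\E W^r-\frac{rnc}2(D-q)\cdot D
+C\sqrt\eps .
\]
The two bounds add up to $rn\phi+\Lambda_r+C\sqrt\eps$. \qed

We shall expand these quantities twice. Let $y$ have a small covariance $t$.
Let $V(y)>0$ have bounded moments of all real orders, and an even Hermite
expansion $1+\frac12(y\cdot Ay-\tr At)+\cdots$ whose part of degree at least
$2j$ is $O(|t|^j)$ in every $L^p$. Taylor's formula and orthogonality give
\begin{equation}\label{herm}
\log\E V^r=\tfrac14r(r-1)\tr[(At)^2]+\tfrac16r(r-1)(r-2)\tr[(At)^3]+O(|t|^4).
\end{equation}
Let $\Sigma$ be the covariance of the single-spin law proportional to
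$e^{cS\cdot DS/2}dS$. Taking for $V$ the mean of $e^{z\cdot S-cS\cdot qS/2}$
under this law, we obtain
\begin{equation}\label{landau}
\phi(D,q)=\phi(D,0)+\frac{n-1}4\big(c^2\tr[(\Sigma q)^2]-c|q|^2\big)
+\frac{(n-1)(n-2)}6c^3\tr[(\Sigma q)^3]+O(|q|^4).
\end{equation}
When $\tr D=1$ we have $\Sigma=\one/d+O(|D-\one/d|)$ and
\begin{equation}\label{phi0}
\phi(D,0)\le\frac c{4d}-\frac c4\Big(1-\frac c8\Big)|D-\one/d|^2,
\end{equation}
with equality at $D=\one/d$. For $d=2$ this is the Bessel inequality
$\log I_0(x)\le x^2/4$.

\begin{lemma}\label{up}
(a) $p(c,0)$ is the maximum of $\phi$ over all pairs $(D,q)$, and a type
attains it.

\noindent(b) If $b<c$ and $\partial_cp$ exists, there is a type $\tau$ with
$\|\tau\|^2=4\partial_cp$ and $p\le\phi(\tau)$. The inequality is strict if
$b\tr[(\chi q)^2]>|q|^2$.
\end{lemma}
\pf{Proof} (a) Lemma \ref{mom} with $r=1$ bounds $p(c,0)$ by the maximum over
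types. Conversely, interpolate from
$\sum_i[z_i\cdot S_i+\frac c2S_i\cdot(D-q)S_i]$ to $\sqrt c\,H_1$. The
derivative of $(nN)^{-1}\log\E Z^n$ along the way is
\[
\frac c4\nu\big(|R_{11}-D|^2+(n-1)|R_{12}-q|^2\big)-\frac c4\|\tau\|^2,
\]
so $p(c,0)\ge\phi(D,q)$.

(b) For each $\eps$ some listed type has $\limsup\nu({\cal E}_\tau)>0$. Its
states have mass at least $\eta$, so Lemma \ref{basic}(c) forces
$\|\tau\|^2=4\partial_cp+O(\sqrt\eps)$. Take a limit point as $\eps\to0$.
Lemmas \ref{basic}(b) and \ref{mom} give
$p\le\phi(\tau)+\frac2n\Lambda_{1/2}(\tau,\lambda)$ for all $\lambda$. By
(\ref{herm}) with $V=W$, $A=n\chi$ and $t=\lambda bq$,
\[
\Lambda_{1/2}=-\tfrac1{16}n^2b\lambda^2\big(b\tr[(\chi q)^2]-|q|^2\big)
+O(\lambda^3).
\]
Take $\lambda=0$ for the first claim and $\lambda$ small for the second. \qed

\begin{lemma}\label{spins}
Let $d=1$ and $c>1$, or $d=2$ and $4<c<8$. Then $p(c,c)<c/4d$. Moreover
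$p(c,b)<c/4d$ whenever $\liminf Q_1=0$.
\end{lemma}
\pf{Proof} We first show that $p_s:=\limsup(sN)^{-1}\log\E Z^s<c/4d$. Restrict
$Z$ to $R_{11}\approx D$, and compare it by (\ref{int}) with external fields
of any covariance $cq$. As in Lemma \ref{mom}, the resulting bound is
$\phi(D,q)$ with $n$ replaced by $s$. For $D\ne\one/d$ take $q=0$ and use
(\ref{phi0}). For $D=\one/d$ take a small $q\ne0$; the quadratic term in
(\ref{landau}) is $\frac c4(s-1)(c/d^2-1)|q|^2<0$. A finite cover of the
possible $D$ proves the claim. By Jensen's inequality $p(c,c)\le p_s$.

Let $Y$ be the part of $Z^k$ in which distinct copies have $|R|\le\eps$. If
$\liminf Q_1=0$, Lemma \ref{basic}(b) applies to the event $Y\ge Z^k/2$, so
$np\le\limsup N^{-1}\log\E Y^s$. Give each copy an independent Hamiltonian.
Then $\Delta\ge0$ and $\Delta(\omega,\omega)\le CN\eps^2$, so
$\E Y^s\le e^{CN\eps^2}(\E Z^s)^k$. Hence $p\le p_s$. \qed
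\vsp

We can now prove the lower bound on the bias, and show that it cannot be
raised.

\medskip
\pf{Proof of Theorem \ref{t1}} Put
$\Gamma_{ij}=\overline{\bra S_i\cdot S_j\ket}$, so that
$Q_0=N^{-2}\E|\Gamma|^2$. For $i<N$ let $t_i=S_i\cdot S_N$. The biases at the
last spin enter as $\sqrt{b/N}\sum_i\xi_it_i$, with standard Gaussians
$\xi_i$. We have $\partial\Gamma_{jN}/\partial\xi_i=\sqrt{b/N}K_{ij}$, where
\[
K=M-n\,\overline{\bra t\ket}\;\overline{\bra t\ket}^{\,\sf T},\qquad
M=\overline{\bra tt^{\sf T}\ket}+(n-1)\overline{\bra t\ket\bra t\ket^{\sf T}},
\qquad 0\le K\le M .
\]
Reversing $S_N$ and its couplings shows that $\Gamma_{jN}$ is odd in $\xi$.
The Gaussian Poincar\'e inequality and the symmetry between sites give
\begin{equation}\label{poin}
Q_0=\frac1N+\frac1N\sum_{j<N}\E\Gamma_{jN}^2\le\frac1N+\frac b{N^2}\E|M|^2 .
\end{equation}
As matrices, $M\le n\overline{\bra tt^{\sf T}\ket}\le n(\Gamma_{ij})_{i,j<N}$.
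So $Q_0\le1/N+bn^2Q_0$, which is the first claim.

Now let $b'n^2>1$, and suppose that $p(c,b')=p(c,0)$ for all large $c$.
Confining all spins near one direction and using Jensen's inequality shows
that $p(c,0)/c\to n/4$, the largest value allowed by (\ref{der}). So
$4\partial_cp(c,b')\to n$ along a sequence $c\to\infty$. The types of Lemma
\ref{up}(b) then have $|q|\to1$, so $q$ approaches a projector of rank one.
They also maximize $\phi$, whence $\hat q\cdot q=|q|^2$ by (\ref{grad}). Since
$n\hat q\le\chi\le n\one$, it follows that $\tr[(\chi q)^2]\to n^2$. Then
Lemma \ref{up}(b) gives $p(c,b')<p(c,0)$, a contradiction. Thus
$p(c,b')<p(c,0)$ for some $c>b'$, and $\partial_bp<0$ at some $b<b'$. By
(\ref{der}) that point is SG2. \qed
\vsp

We turn to Ising spins. What sets them apart is that $\phi$ has only one
glassy branch. For $n\le1$ a related monotonicity property is proved, also
through an integration by parts, in \cite[Lemma 9.6]{Pei}.

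\begin{lemma}\label{branch}
Let $d=1$. If $c>1$, then $\phi$ has exactly one critical point $q>0$, and
$\phi(q)>\phi(0)$. If $c\le1$, it has at most one critical point $q>0$ with
$\phi(q)\ge\phi(0)$, and none if $n\le2$ or $c$ is small.
\end{lemma}
\pf{Proof} For $x>0$ put $y=\tanh^2x$, $t=x^{-1}\tanh x$ and
$\gamma=t[2+(n-2)y]-t^2$. Then $(x^{-1}y\cosh^nx)'=\gamma\cosh^nx$. By
(\ref{grad}) and integration by parts, $\phi'(q)$ is a positive multiple of
\[
\int_0^\infty e^{-x^2/2cq}\,[\gamma(x)-1/c]\cosh^nx\,dx .
\]
By Descartes' rule for Laplace transforms \cite[Part V]{PSz}, it has at most
as many positive zeros, counted with multiplicity, as $\gamma-1/c$ has sign
changes. Note that $\gamma$ is bounded, $\gamma(0+)=1$ and $\phi'(1)<0$.

For $1\le n\le2$ we claim that $\gamma$ is strictly decreasing. It is affine
in $n$, and equals $1-(1-t)^2$ at $n=2$. At $n=1$, with $v=1-y$,
\[
x\gamma'=(t-v)(2t-1-v)-2yv .
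\]
Since $0<t-v<y$, it suffices that $2t<1+3v$. Both sides decrease in $x$. On
$[0,1]$, $[1,\frac32]$, $[\frac32,2]$ and $[2,\infty)$ the left side is at
most $2$, $1.524$, $1.207$ and $0.965$, while the right side is at least
$2.25$, $1.542$, $1.211$ and $1$. This settles $n\le2$.

Let $n>2$. The series $1/t=\sum_{j\ge0}y^j/(2j+1)$ has log-convex
coefficients, so $t=1-\sum_{j\ge1}f_jy^j$ with $f_j\ge0$ by Kaluza's theorem
\cite{Ka}. Multiplying the two series gives $f_j\le1/(2j+1)$. Hence
$P=1/t+t-2=y^2/9+\cdots$ has non-negative coefficients. Now
\[
1-\gamma=(1-t)^2\,[1-(n-2)y/P]
\]
increases strictly once it is positive. So there is one sign change when
$c>1$, and $\phi'>0$ near zero. When $c\le1$ the equation $\gamma=1/c$ reads
$(1/c-1)/t+P=(n-2)y$. Its left side is strictly convex in $y$, so there are at
most two solutions. If $\phi'$ has two positive zeros, or a double one, it is
negative before the first, where therefore $\phi<\phi(0)$. \qed

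\pf{Proof of Theorem \ref{t2}} At fixed $cq$ the difference
$\phi(q)-\phi(0)$ is non-decreasing in $c$. So $0$ maximizes $\phi$ exactly
when $c\le c_*$ for some $c_*$, and Lemma \ref{branch} gives the claims about
$c_*$ and $q$. For $c\le1$ we have $p(c,c)=c/4$ \cite{ALR}, so by (\ref{der})
\begin{equation}\label{alr}
p(c,b)\ge c/4=\phi(0)\qquad(c\le1).
\end{equation}
For $c<c_*$ it follows that $p=c/4$, and so $Q_1\to0$.

From now on $c>c_*$. At the maximizer $\chi=1+(n-1)q$, so $b_c=\chi^{-2}$. By
uniqueness, $p(c,0)=\phi(q)$ is differentiable, with derivative
$\frac14[1+(n-1)q^2]$. It bounds the semiconvex function $p$ from above.
Therefore
\begin{equation}\label{touch}
p(c,b)=\phi(q)\quad\Longrightarrow\quad(c,b)\text{ is regular},\quad
4\partial_cp=1+(n-1)q^2,\quad\partial_bp=0 .
\end{equation}

{\em A single-spin estimate.} For $0\le t\le cq$ let
$\Phi(t,x)=\frac1n\log\E\cosh^n(x+\sqrt{cq-t}\,\xi)$, with $\xi$ standard
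Gaussian. Let $X_t$ be the diffusion started at $0$ with generator
${\cal L}=\partial_t+\frac12\partial_x^2+n\Phi_x\partial_x$. At
$t=\lambda bq$ its law is that of $y$ weighted by $W(y)$. Put
$\Psi=\Phi_{xx}+n\Phi_x^2$. Direct calculation gives
\[
{\cal L}\Phi=\tfrac n2\Phi_x^2,\quad{\cal L}\Phi_x={\cal L}\Psi=0,\quad
{\cal L}\Phi_{xxx}=-3n\Phi_{xx}\Phi_{xxx},\quad
{\cal L}\Psi_x=-n\Phi_{xx}\Psi_x .
\]
The functions $\Phi_{xxx}$ and $\Psi_x$ are odd and bounded. At $t=cq$ we have
$\Psi=1+(n-1)\tanh^2x$, so $\Phi_{xxx}\le0\le\Psi_x$ for $x\ge0$. The maximum
principle on the half-line preserves these signs, as in \cite{EN}. Hence
\[
0<\Phi_{xx}(t,x)\le\Phi_{xx}(t,0)=\Psi(t,0)\le\E\Psi(t,X_t)=\Psi(0,0)=\chi .
\]
It\^o's formula gives $\E\Phi_x(t,X_t)^2=\int_0^t\E\Phi_{xx}^2\le\chi^2t$. At
$t=cq$ the inequality is strict and the left side is $q$, so $b_c<c$.
Integrating once more,
\begin{equation}\label{kl}
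\E W\log W=\frac{n^2}2\int_0^{\lambda bq}\E\Phi_x(t,X_t)^2\,dt
\le\frac14n^2\chi^2b^2\lambda^2q^2 .
\end{equation}

{\em Parts (i) and (iii).} Let $b\chi^2\le1$. We have $\Lambda_1=0$, and
(\ref{kl}) says that $\partial_r\Lambda_r(q,\lambda)\le0$ at $r=1$, for all
$\lambda$. By Lemma \ref{mom},
\[
\limsup\frac1N\log\E L^r\le\max_{q',\lambda}\,[rn\phi(q')+\Lambda_r(q',\lambda)]
\le rn\phi(q)+o(r-1)\qquad(r\downarrow1),
\]
because the maximizing $q'$ tends to $q$ and $\partial_r\Lambda_r$ is jointly
continuous. Put $\tilde L=L/\E L$. Since $N^{-1}\log\E L\to n\phi(q)$, and
\[
{\cal K}:=\E\tilde L\log\tilde L\le(r-1)^{-1}\log\E\tilde L^r
\]
for every $r>1$, we get ${\cal K}=o(N)$. (Such relative entropies are familiar
from detection in spiked matrices \cite{EKJ}.) The entropy inequality and
Gaussian concentration now give
\[
\log\E L\le\E\tilde L\log L\le\E\log L+\sqrt{n^2bN{\cal K}} .
\]
So $p=\phi(q)$, and (i) follows from (\ref{touch}) and (\ref{der}). Limit
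points of $\nabla p_N$ are subgradients of $p$. Near the regular point
$(c,b_c)$ these are close to $\nabla p(c,b_c)$, which gives (iii).

{\em Part (ii).} Let $b\chi^2>1$. If $p=\phi(q)$, then by (\ref{touch}) the
type in Lemma \ref{up}(b) is $q$, and that lemma gives $p<\phi(q)$. So
$p<\phi(q)$ in any case.

Now suppose that the point is regular and not SG2. Then $Q_0\to0$, and by
Lemma \ref{basic}(c) $R_{12}^2\to\bar q^2$ in probability for some
$\bar q\in[0,1]$. We use the cavity scheme of \cite{ASS}. Its reference system
has $N$ spins and parameters $(c,b)N/(N+1)$. By integration by parts, this
change alters $\nu(f)$ by at most a bounded factor, for any $f\ge0$ depending
on a fixed number of replicas. So the overlaps have the same limits there. In
the Dovbysh--Sudakov representation \cite[Section 1.5]{Pb}, any limit of the
overlaps within a Roman replica has the form $h_\alpha\cdot h_\beta$, with the
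$h_\alpha$ sampled from a random measure on a Hilbert space. We have
$|h\cdot h'|=\bar q$ on its support, including $h=h'$. The support therefore
lies in a pair $\pm h$, and $R_{\alpha\beta}=\bar q\sigma_\alpha\sigma_\beta$
in the limit, with signs $\sigma_\alpha$.

With averages taken in the reference system,
\[
n[(N+1)p_{N+1}-Np_N]=\E\log\overline{\E'\bra\cosh\zeta(S)\ket^n}
-\E\log\overline{\E'\bra e^{\kappa(S)}\ket^n}+o(1).
\]
Here $\zeta$ and $\kappa$ are Gaussian fields with covariances $cR$ and
$cR^2/2$, and $\E'$ integrates out the fraction $a/c$ of each. The limits of
such expressions depend only on the limiting law of the overlaps, by
truncation and polynomial approximation \cite[Section 1.3]{Pb}. The signs drop
out, as $\cosh$ and $R^2$ are even. In the limit $\zeta$ is a sum of
independent variables, one of variance $c\bar q$ for each Roman replica and
one of variance $c(1-\bar q)$ for each Greek replica. The same holds for
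$\kappa$, with variances $c\bar q^2/2$ and $c(1-\bar q^2)/2$. The right side
thus tends to
\[
\log\E\cosh^n(\sqrt{c\bar q}\,\xi)+\tfrac12nc(1-\bar q)-\tfrac14n^2c\bar q^2
-\tfrac14nc(1-\bar q^2)=n\phi(\bar q).
\]
Hence $p=\phi(\bar q)$. The same calculation, applied to
$Q_1=\nu(R_{12}S^1_{N+1}S^2_{N+1})$ in the system of $N+1$ spins, gives
$\bar q^2=\bar q\,\hat q(\bar q)$. If $\bar q>0$, it is therefore a critical
point of $\phi$. Lemma \ref{branch} and (\ref{alr}) then force $\bar q=q$,
which contradicts $p<\phi(q)$. So $\bar q=0$, the point is paramagnetic, and
$p=c/4$. By Lemma \ref{spins} this is impossible when $c>1$. \qed
\vsp

For XY spins a weakly ordered state competes with a strongly ordered one. In
the rest of the proofs $d=2$, and we measure the amount of order by
\[
e(c,b)=4\partial_cp-\tfrac12
=\lim\nu\big(|R_{11}-\tfrac12\one|^2+(n-1)|R_{12}|^2\big),
\]
wherever the derivative exists. We first show that weak order does not let the
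couplings freeze, and that strong biases allow only weak order.

\begin{lemma}\label{weak}
For each $b_1<4$ there is $\delta_1>0$ such that $Q_0\to0$ at every point with
$b\le b_1$, $c\le5$ and $e(c,b)\le\delta_1$.
\end{lemma}
\pf{Proof} The kernels $|R|^{2j}$ are positive semidefinite, so
$\nu|R_{11'}|^{2j}\le\nu|R_{12}|^{2j}$ for all $j$. With Lemma \ref{basic}(c)
this shows that $|R_{11}-\frac12\one|$, $|R_{12}|$ and $|R_{11'}|$ are at most
$\delta=C\sqrt{\delta_1}$ with probability tending to one. Omit site $N$ from
the overlaps, which changes them by $O(1/N)$. Put
$U_\alpha=S_N^\alpha\cdot R_{\alpha\alpha'}S_N^{\alpha'}$. In (\ref{poin}),
\[
N^{-1}(\E|M|^2)^{1/2}\le\nu(U_1^2)^{1/2}+(n-1)\,\nu(U_1U_2)^{1/2}.
\]
Following \cite[Chapter 1]{Tb}, define $\nu_\theta$ by multiplying all
couplings of the last spin by $\sqrt\theta$. For a function $f$ of a fixed
number of replicas, $d\nu_\theta(f)/d\theta$ is a linear combination of
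boundedly many terms $\nu_\theta(f\,S_N^x\cdot R_{xy}S_N^y)$, where $x,y$
label replicas, with bounded coefficients. In particular
$\nu_\theta(f)\le C\nu(f)$ when $f\ge0$. The coefficients with $x=y$ sum to
zero, because a constant added to the Hamiltonian has no effect. So we may
replace $R_{xx}$ by $R_{xx}-\frac12\one$, and for bounded $f$
\[
|\nu(f)-\nu_0(f)|\le C\delta\,\nu|f|+o(1).
\]
Under $\nu_0$ the copies of $S_N$ are uniform, and independent of each other
and of the overlaps. Thus $\nu_0$ vanishes on $U_1^2-\frac14|R_{11'}|^2$ and
on $U_1U_2$. Both functions have $\nu|f|\le Q_0+o(1)$. Now (\ref{poin}) gives
$Q_0\le b(\frac14+C\sqrt\delta)Q_0+o(1)$, and the coefficient is less than one
for small $\delta_1$. \qed

\begin{lemma}\label{strong}
We have $p(4,4)=\frac12$. For each $\delta>0$, at all points close enough to
$(4,4)$, $\nu(|R_{11}-\frac12\one|+|R_{12}|>\delta)\to0$.
\end{lemma}
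\pf{Proof} At $c=b=4$,
\begin{equation}\label{two}
\E Z=\int dS^1e^{N|R_{11}|^2},\qquad
\E Z^2=\int dS^1dS^2\,e^{N(|R_{11}|^2+|R_{22}|^2+2|R_{12}|^2)} .
\end{equation}
By Chernoff's bound, $|R_{11}-\frac12\one|\ge t$ has uniform measure at most
$e^{-2Nt^2+o(N)}$. So $\E Z=e^{N/2+o(N)}$, and the part $Z_\eps$ with
$|R_{11}-\frac12\one|\le\eps$ satisfies
$\E(Z-Z_\eps)\le e^{N(1/2-\eps^2)+o(N)}$. Fix $S^2$ in this part and a matrix
$u$ with $|u|\le1$. Since $\log I_0(\sqrt x)$ is concave,
\[
\int dS^1e^{4Nu\cdot R_{12}}=\prod_iI_0(4|uS_i^2|)
\le I_0(\sqrt8|u|)^Ne^{CN\eps}.
\]
So the pairs with $|R_{12}-u|\le\eps$ contribute at most
$\exp N[1+\log I_0(\sqrt8|u|)-2|u|^2+C\eps]$ to $\E Z_\eps^2$. Here
$\log I_0(\sqrt8|u|)<2|u|^2$ unless $u=0$. The Paley--Zygmund inequality and
concentration, with $\eps\to0$, give $p(4,4)=\frac12$. Markov's inequality
then shows that the event in the lemma has Gibbs probability at most
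$e^{-\eta N}$, for some $\eta>0$, with probability tending to one. Passing to
$(c,b)$ changes the exponent in $Z$ by at most $CN(\sqrt a+|\sqrt b-2|)$, with
$\nu$-probability tending to one. Close to $(4,4)$ this is less than
$\eta N/8$, so the Gibbs probability stays below $e^{-\eta N/2}$. \qed

\pf{Proof of Theorem \ref{t3}} {\em Strong order without biases.} Write
$S_i^1$ and $S_i^2$ as angles $\theta$ and $\theta'$. Bound $\E Z^2$ in
(\ref{two}) from below by the Gibbs variational principle, with the product
measure in which $\theta-\theta'$ and $\theta+\theta'$ are independent, each
with density proportional to $e^{2\cos(\cdot)}$. This trial state has a
preferred axis, which the Ansatz of \cite{JBC} excludes. With
$x=I_1(2)/I_0(2)=0.69777\ldots$ it gives
$|R_{11}|^2=|R_{22}|^2=\frac12(1+x^4)$ and $|R_{12}|^2=x^2$. Since
$\log I_0(2)=0.82399\ldots$,
\[
\lim N^{-1}\log\E Z^2\ge1+x^4+2x^2-2[2x-\log I_0(2)]>1.067 .
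\]
Here $\log Z$ is $\sqrt{2N}$-Lipschitz, so the logarithmic Sobolev inequality
gives $\partial_n[(nN)^{-1}\log\E Z^n]\le1$ (Herbst's argument \cite{Le}).
Hence, for $n\ge1.97$ and $c\ge4$,
\begin{equation}\label{big}
p(c,0)\ge p(4,0)>0.503 .
\end{equation}

{\em A gap in the amount of order.} At $c=4$, equations (\ref{landau}) and
(\ref{phi0}) give, for every type and with $D'=D-\frac12\one$,
\[
\phi(\tau)-\tfrac12\le-\tfrac12|D'|^2-\tfrac43(n-1)(2-n)\tr q^3
+C(|D'||q|^2+|q|^4).
\]
Since $q\ge0$ and $1<n<2$, there is $\delta_0>0$ such that
$\phi(\tau)<\frac12$ whenever $0<\|\tau\|^2-\frac12\le\delta_0$. By Lemma
\ref{strong} there are $b_0<4<c_0\le5$ such that $e\le\delta_0/2$ for
$b_0\le b<4<c<c_0$. Fix $b_1\in(b_0,4)$, and take $\delta_1<\delta_0/2$ as in
Lemma \ref{weak}. By compactness we can choose $c_1\in(4,c_0)$ so that, for
$4\le c\le c_1$,
\[
\phi(\tau)\le0.501\ \text{ if }\|\tau\|^2-\tfrac12\le\delta_1,\qquad
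\phi(\tau)<\tfrac12\ \text{ if }\delta_1\le\|\tau\|^2-\tfrac12\le\delta_0 .
\]
For $b\le4\le c$, equation (\ref{der}) and $Q_2\ge\frac12$ give
\begin{equation}\label{low}
p(c,b)\ge p(c,4)\ge p(4,4)+(c-4)/8=c/8 .
\end{equation}
By Lemmas \ref{up}(b) and \ref{weak}, wherever $e$ is defined in
$(4,c_1)\times(0,b_1]$,
\begin{equation}\label{gap}
\text{either}\quad e>\delta_0,\qquad\text{or}\quad
e<\delta_1,\ \ p\le0.501\ \text{ and }\ Q_0\to0 .
\end{equation}

{\em Part (i).} For $b_0\le b\le b_1$ only the second case can occur. So in
this strip $p$ is independent of $b$ and at most $0.501$. Define
\[
b_*(c)=\min\{b:\ p(c,b)=p(c,b_1)\}\le b_0 .
\]
By Theorem \ref{t1} and (\ref{big}), $b_*(c)>n^{-2}$. For $b<n^{-2}$ and for
$b_*<b<b_1$ we have $\partial_bp=0$, so $Q_0\to0$. Also $\liminf Q_1>0$, by
(\ref{low}) and Lemma \ref{spins}. These points are therefore SG1. The same
lemma gives $p(c,c)<c/8\le p(c,b_1)$, so there are SG2 points with $b>b_1$.

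{\em Part (ii).} Since $p(c,b)>p(c,b_*)$ for all $b<b_*$, every neighbourhood
of $(c,b_*(c))$ contains regular points with $\partial_bp<0$. At these,
$e>\delta_0$ by (\ref{gap}). A limit of their gradients is a subgradient at
$(c,b_*(c))$. So for $c<c'<c_1$,
\begin{align*}
p(c',b_*(c))&\ge p(c,b_1)+(\tfrac18+\tfrac14\delta_0)(c'-c)-C(c'-c)^2,\\
p(c',b_1)&\le p(c,b_1)+(\tfrac18+\tfrac18\delta_0)(c'-c).
\end{align*}
The second line uses $e\le\delta_0/2$ at $b_1$. After moving $c_1$ closer to
$4$ if necessary,
\begin{equation}\label{cc}
p(c',b_*(c))-p(c',b_*(c'))\ge\tfrac1{16}\delta_0\,(c'-c).
\end{equation}
In particular $b_*$ is strictly increasing. By Lebesgue's theorem it has a
finite derivative at almost every $c'$. Fix such a $c'$ and let $c\uparrow c'$.
Then $0<b_*(c')-b_*(c)\le C(c'-c)$, and (\ref{cc}) shows that the left
derivative of $p(c',\cdot)$ at $b_*(c')$ is strictly negative. By
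semiconvexity, $\limsup_N\partial_bp_N$ is bounded by a negative constant on
an interval to the left of $b_*(c')$. In view of (\ref{der}), this is (ii).
\qed
\vsp

In conclusion, when the couplings are colder than the spins, the likeness
between the Ising and XY phase diagrams has definite limits. The bound
$\tilde T\le\sqrt{\tilde B}$ on the freezing of the couplings is common to
both models and optimal in both. For Ising spins the replica-symmetric
SG1--SG2 line is exact and the transition is continuous. For XY spins the
biases can penalize a strongly ordered state until a weakly ordered one takes
over, and the couplings then unfreeze discontinuously.

We have not computed the free energy inside SG2, nor the Ising boundary
between SG2 and the paramagnet for $n>2$. Theorem \ref{t3} also does not give
the ratio $\tilde B/\tilde J=b_*/(c-b_*)$ at the jump. Whether a first order
SG1--SG2 segment occurs at the particular ratio $1/3$ used for the figures of
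\cite{JBC} remains open.

\end{document}
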